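# Conditioned Poisson tables and the real moments of the number of colorings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of balanced $k$-colorings of a random graph with $n$ vertices and $cn$ edges has a second moment comparable to its squared mean when $c<(k-1)\log(k-1)$. We study the corresponding inequality for moments of every real order $p>1$. For fixed $p$ and $k\to\infty$, its threshold is
$$(k-\tfrac12)\log k-\frac{2^{p-1}-1}{p-1}+o(1).$$
For every $k\ge3$ we find the limit of the moment ratio below the threshold. We also show that the threshold for each $1<p<2$ strictly exceeds the one for $p=2$, and that it tends to the condensation threshold as $p\downarrow1$. The main new tool is an entropy inequality for multi-way tables.

*Keywords:* random graph, moment method, multi-way tables, Poisson counts, condensation.

## 1. Introduction

Achlioptas and Naor (2005) located the chromatic number of the Erdős–Rényi graph $G(n,d/n)$ within two explicit values. Their argument rests on a second moment inequality. Hartigan, Pollard and Tatikonda (2011), whom we call HPT, gave a shorter proof of it using two-way tables of conditioned Poisson counts.

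To state the inequality, fix $k\ge3$ and let $n$ run through the multiples of $k$. Form a graph on $[n]=\{1,\dots,n\}$ from $m=\lfloor cn\rfloor$ independent edges, each uniform on $[n]^2$, with loops and repetitions allowed. A coloring is *balanced* if it uses each of the $k$ colors $n/k$ times. Let $Z$ count the proper balanced colorings, and define
$$M_n(p,c):=\frac{\mathbb EZ^p}{(\mathbb EZ)^p},\qquad c_k(p):=\sup\{c\ge0: M_n(p,c)=O(1)\}\qquad(p>1).$$
By Jensen's inequality, $M_n(p,c)$ increases with both $p$ and $c$. The quantity $A_n(c)$ of HPT lies within constant factors of $M_n(2,c)$, so their result reads
$$c_k(2)\ge(k-1)\log(k-1).\tag{1}$$

In this paper we find the threshold for every real moment, with an error that vanishes for large $k$.

**Theorem 1.** *For each fixed real $p>1$, as $k\to\infty$,*
$$c_k(p)=(k-\tfrac12)\log k-\gamma_p+o(1),\qquad\text{where }\gamma_p:=\frac{2^{p-1}-1}{p-1}.$$

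The right-hand side of (1) equals $(k-1)\log k-1+o(1)$. Thus, for large $k$, any prescribed moment is bounded on a range that extends about $\frac12\log k$ beyond the range in (1).

Our second result applies to every $k$. It involves the *condensation threshold* $c_{\rm cond}$, the density up to which the number of $k$-colorings of $G(n,2c/n)$ is $k^n(1-1/k)^{cn}e^{o(n)}$ with probability tending to one. Put
$$\lambda_\ell:=(2c)^\ell/(2\ell),\qquad \delta_\ell:=(-1)^\ell(k-1)^{1-\ell}.$$

**Theorem 2.** *Fix $k\ge3$.*

(i) *If $p>1$ and $0<c<c_k(p)$, then $c<c_k(p')$ for some $p'>p$, and*
$$M_n(p,c)\to\exp\Big(\sum_{\ell\ge1}\lambda_\ell\big((1+\delta_\ell)^p-1-p\delta_\ell\big)\Big).\tag{2}$$

(ii) *$c_k(p)>c_k(2)$ for all $1<p<2$.*

(iii) *$c_k(p)\to c_{\rm cond}$ as $p\downarrow1$.*

(iv) *As $p\to\infty$, $c_k(p)$ lies between two positive constant multiples of $p(1-1/k)^{p/2}$.*

By (i), the hypothesis $c<(k-1)\log(k-1)$ always controls some moment of order greater than two. By (ii), each moment of order between one and two reaches densities that no analysis of $\mathbb EZ^2$ can reach.

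The closest earlier work concerns second moments. Achlioptas and Naor showed by an example that $c_k(2)\le(k-\frac12)\log k-1+o(1)$. Coja-Oghlan and Vilenchik (2013) reached $(k-\frac12)\log k-\log2-o(1)$ by counting only those colorings whose clusters are small and well separated. The threshold $c_{\rm cond}$ was identified by Bapst et al. (2016) for large $k$, where it equals $(k-\frac12)\log k-\log 2+o(1)$, and by Coja-Oghlan, Krzakala, Perkins and Zdeborová (2018) for all $k$. The constants $1$ and $\log2$ are $\gamma_2$ and $\lim_{p\downarrow1}\gamma_p$.

Raßmann (2019) and Coja-Oghlan, Kapetanopoulos and Müller (2020) found limit distributions for the number of colorings below $c_{\rm cond}$. Such limits give no upper bounds on moments. Closest to (iii) are the exponential overlap bounds and truncated second moment estimates that Li, Shao, Shi and Yang (2026) obtained below $c_{\rm cond}$. In physics, Rivoire (2005) treated real moments by the cavity method, and the factor $2^p$ appears in the nonrigorous calculation of cluster sizes by Zdeborová and Krzakala (2007).

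Our results concern moments. By (iii), they give no colorability bound beyond $c_{\rm cond}$. We do not find a closed form for $c_k(p)$ at fixed $k$.

Section 2 collects some facts about tables. Section 3 explains the constant $\gamma_p$ and reduces Theorem 1 to three results. The first (Section 4) turns subexponential moment bounds into $O(1)$ bounds, and it also leads to Theorem 2. The second (Section 5) estimates the moments of a cluster. The third (Section 6) is the entropy inequality.

## 2. Facts about tables

Write $N=n/k$ and $L=Z/\mathbb EZ$, and let $\Omega$ be the set of balanced colorings. Define
$$\Sigma(c):=\log k+c\log(1-1/k),\qquad c_*:=\frac{(k-1)^2}2,\qquad \Lambda(p,c):=\limsup_n\frac{\log M_n(p,c)}n.$$
Each $\sigma\in\Omega$ is proper with probability $(1-1/k)^m$. Hence $\log\mathbb EZ=n\Sigma(c)+O(\log n)$ and $L\le(3/2)^m$.

Let $\mathbb P_\sigma$ be the law of the graph given that $\sigma$ is proper. Under this law the edges are independent and uniform on the bichromatic pairs. By symmetry, $\mathbb E(L\phi)=\mathbb E_\sigma\phi$ for $\sigma\in\Omega$ and every isomorphism invariant $\phi$. In particular,
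$$M_n(p,c)=\mathbb E_\sigma L^{p-1}.\tag{3}$$

For an integer $j\ge2$, let $\mathcal Q_j$ be the set of probability distributions on $[k]^j$ with uniform one-dimensional marginals. The *table* of $\sigma^1,\dots,\sigma^j\in\Omega$ is the law of $(\sigma^1_v,\dots,\sigma^j_v)$ for a uniform vertex $v$. Write $q\in\mathcal Q_j$ as $k^{-j}(1+g)$. Norms and inner products of functions on $[k]^j$ refer to the uniform distribution $\bar q$.

Let $K$ be the transition matrix that replaces a color by a uniformly chosen different color. As in HPT, put $h(t)=(1+t)\log(1+t)-t$. This function is convex, and $h(t)/t^2$ decreases on $[-1,\infty)$, with value $1/2$ at zero. Define
$$\xi(q):=1+\langle g,K^{\otimes j}g\rangle,\qquad D(q):=\langle h(g),1\rangle,\qquad f_c(q):=c\log\xi(q)-D(q).$$
Then $D(q)$ is the relative entropy $D(q\,\|\,\bar q)$. Two independent draws from $q$ differ in every coordinate with probability $(1-1/k)^j\xi(q)$.

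Let $Y_q$ be the number of $j$-tuples of proper balanced colorings with table $q$, divided by $(\mathbb EZ)^j$. Thus $L^j=\sum_qY_q$.

**Lemma 3.** *Fix $k$, $j$ and $c>0$.*

(i) *Uniformly over attainable tables, $\mathbb EY_q=\xi(q)^m e^{-nD(q)+O(\log n)}$. Consequently $\Lambda(j,c)=\max_{\mathcal Q_j}f_c$.*

(ii) *If $c<c_*$, there is a $\rho>0$ for which $\sum_{\|g\|_2\le\rho}\mathbb EY_q=O(1)$. For $j=2$ the upper limit of the sum is at most $(1-c/c_*)^{-c_*}$. The same $\rho$ works for all smaller $c$.*

*Proof.* Let $\hat q$ be the table of $j$ independent uniform members of $\Omega$. Then $n\hat q$ is distributed as an array of independent Poisson$(n/k^j)$ counts conditioned on its margins, and $\mathbb EY_q=\xi(q)^m\,\mathbb P\{\hat q=q\}$. Stirling's formula gives the first assertion of (i). The second follows because $e^{f_c}$ is continuous and the polynomially many attainable tables become dense in $\mathcal Q_j$.

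The eigenvalues of $K$ are $1$ and $-1/(k-1)$, and $g$ is orthogonal to every function of one coordinate. Hence
$$\xi(q)\le1+\|g\|_2^2/(k-1)^2,$$
with equality when $j=2$. It follows that $\xi(\hat q)^m\le e^{J\chi^2}$, where $\chi^2=n\|\hat g\|_2^2$ is Pearson's statistic and $J=c/(k-1)^2$.

For (ii), choose $J<J_1<J_2<1/2$. Take $\rho$ so small that $|g|\le1/2$ and $D(q)\ge J_2\|g\|_2^2$ when $\|g\|_2\le\rho$. On that ball Stirling's formula gives $\mathbb P\{\hat q=q\}=O(n^{-d/2})e^{-nD(q)}$, where $d=k^j-1-j(k-1)$ is the dimension of $\mathcal Q_j$. Summation of a Gaussian function over a $d$-dimensional lattice gives
$$\mathbb E\big[e^{J_1\chi^2};\ \|\hat g\|_2\le\rho\big]=O(1).$$
This proves boundedness, and also uniform integrability for the exponent $J$. For $j=2$, the statistic converges in law to $\chi^2_{(k-1)^2}$ (Haberman 1974, Chapter 1), which gives the upper limit. ∎

Let $\mathcal P$ be the set of probability measures on the simplex of distributions on $[k]$ whose mean is uniform. Each $\pi\in\mathcal P$ defines a *mixture table* $q^j_\pi:=\int x^{\otimes j}\,\pi(dx)$ in $\mathcal Q_j$. The next lemma lets us restrict attention to such tables. Its proof is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

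**Lemma 4.** *Given $k$, $j$ and $\delta>0$, there is a $b>0$, not depending on $n$, with the following property. For each nonempty $S\subseteq\Omega$ there is a $\pi\in\mathcal P$ such that, for each $2\le i\le j$, at least $b|S|^i$ of the $i$-tuples from $S$ have tables within $\delta$ of $q^i_\pi$ in every entry.*

*Proof.* Take $\sigma$ uniform on $S$, and independent uniform vertices $v_1,v_2,\dots$. Let $H_t$ be the conditional entropy of $\sigma_{v_{t+1}}$ given the vertices and $\sigma_{v_1},\dots,\sigma_{v_t}$. The difference $H_t-H_{t+1}$ is the corresponding conditional mutual information of $\sigma_{v_{t+1}}$ and $\sigma_{v_{t+2}}$. For any positive integer $T$, it is at most $(\log k)/T$ for some $t<T$.

Let $\mu$ be the conditional law of $\sigma$ given the first $t$ vertices and their colors. Write $\mu_v$ and $\mu_{uv}$ for its marginals. By Pinsker's inequality,
$$\Gamma:=n^{-2}\sum_{u,v}\sum_{a,a'}|\mu_{uv}(a,a')-\mu_u(a)\mu_v(a')|$$
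has mean at most $\sqrt{2(\log k)/T}$. The law $\mu$ is uniform on a subset of $S$, and this subset has size at least $k^{-T}|S|$ with probability at least $2/3$. Fix an outcome with that property and with $\Gamma\le2\sqrt{2(\log k)/T}$.

Let $\pi$ be the empirical distribution of the $\mu_v$. It belongs to $\mathcal P$ because the colorings are balanced. The table of $i$ independent draws from $\mu$ has mean $q_\pi^i$, and each entry has variance at most $j\Gamma$. For large $T$, Chebyshev's inequality gives the assertion with $b=k^{-jT}/2$. ∎

We will use one scalar bound three times.

**Lemma 5.** *If $B,w_0>0$ are fixed and $Bw_0<1$, then as $x\downarrow0$,*
$$\sup_{0\le w\le w_0}\big(w\log(ex/w)+Bw^2\log(1/x)\big)\le(1+o(1))x.$$

*Proof.* For $w\le1/\log^2(1/x)$, the expression equals $w\log(ex'/w)$ with $x'=(1+o(1))x$, and so it is at most $x'$. For larger $w$ it is at most $w\big(1+2\log\log(1/x)-(1-Bw_0)\log(1/x)\big)$, which is negative. ∎

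## 3. Heuristics and an outline of the proof of Theorem 1

Fix $\gamma>0$ and take
$$c=(k-\tfrac12)\log k-\gamma.\tag{4}$$
Here and in Section 5, $o(1)$ refers to letting $n\to\infty$ and then $k\to\infty$. From $-\log(1-1/k)=1/(k-\frac12)+O(k^{-3})$ we get $k\Sigma(c)\to\gamma$. Thus $\mathbb EZ=e^{(\gamma+o(1))N}$.

Fix $\sigma\in\Omega$, with color classes $V_1,\dots,V_k$. A *move* is a pair $(v,a)$ with $a\ne\sigma_v$. It is *free* if $v$ has no neighbor in $V_a$. Under $\mathbb P_\sigma$ a move is free with probability about $k^{-2}$, so the number $F$ of free moves should behave like a Poisson$(N)$ variable. These moves generate about $2^F$ proper colorings near $\sigma$. If the other colorings contribute about $\mathbb EZ$, then (3) suggests
$$M_n(p,c)\approx1+\frac{\mathbb E_\sigma2^{(p-1)F}}{(\mathbb EZ)^{p-1}}\approx1+e^{(p-1)(\gamma_p-\gamma)N}.$$

Two lemmas replace this heuristic by a proof. The first handles the colorings near $\sigma$. Let $C_\eta(\sigma)$ count the proper balanced colorings that agree with $\sigma$ on at least $(1-\eta)N$ vertices of each $V_a$.

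**Lemma 6.** *Fix $p>1$, and let $c$ be as in (4).*

(i) *$\mathbb E_\sigma Z^{p-1}\ge\exp\big((2^{p-1}-1+o(1))N\big)$.*

(ii) *For each $\epsilon>0$ there is an $\eta>0$, not depending on $k$, for which*
$$\mathbb E_\sigma C_\eta(\sigma)^{p-1}\le\exp\big((2^{p-1}-1+\epsilon+o(1))N\big).$$

The second says that a mixture table can make an exponentially large contribution only if every color is nearly frozen.

**Lemma 7.** *Fix an integer $j\ge2$ and $\eta>0$. For all large enough $k$, if $c>0$, $\Sigma(c)\ge0$, $\pi\in\mathcal P$ and $f_c(q^j_\pi)>0$, then $q^2_\pi(i,i)\ge(1-\eta)/k$ for every color $i$.*

We also need Theorem 8 from the next section, which shows that $c_k(p)\ge c$ whenever $c<c_*$ and $\Lambda(p,c)=0$.

*Proof of Theorem 1.* If $0<\gamma<\gamma_p$ and $k$ is large, then (3) and Lemma 6(i) show that $M_n(p,c)$ grows exponentially. Thus $c_k(p)\le c$.

Suppose $\gamma>\gamma_p$. Take $\eta$ from Lemma 6(ii) with $\epsilon=(p-1)(\gamma-\gamma_p)/2$, and put $j=\lceil p\rceil$. Fix $k$ so large that $\Sigma(c)>0$, that $c<c_*$, that Lemma 7 applies with $\eta/2$, and that
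$$\mathbb E_\sigma C_\eta(\sigma)^{p-1}/(\mathbb EZ)^{p-1}\to0\qquad\text{as }n\to\infty.\tag{5}$$
Take $0<\delta\le\eta/(2k)$. When $Z>0$, apply Lemma 4 to the set $S$ of proper balanced colorings.

If the resulting $\pi$ has $f_c(q^j_\pi)\le0$, then
$$L^p\le1+L^j\le1+b^{-1}{\sum}'\,Y_q,\tag{6}$$
where the sum runs over all tables within $\delta$ of the nonrandom set $\{q\in\mathcal Q_j:f_c(q)\le0\}$.

Otherwise Lemmas 4 and 7 give $\sum_{\sigma\in S}C_\eta(\sigma)\ge bZ^2$. Each summand is at most $Z$, so at least $bZ/2$ of the summands are at least $bZ/2$. Hence
$$L^p\le(2/b)^p(\mathbb EZ)^{-p}\sum_{\sigma\in S}C_\eta(\sigma)^{p-1}.\tag{7}$$

In every case $L^p$ is at most the sum of the right-hand sides of (6) and (7). The expectation of the second tends to zero, by (5). The exponential growth rate of the expectation of the first tends to zero with $\delta$, by Lemma 3(i) and the uniform continuity of $e^{f_c}$. Thus $\Lambda(p,c)=0$, and Theorem 8 gives $c_k(p)\ge c$. ∎

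## 4. Limit theory for the number of colorings

In this section $k\ge3$ is fixed. The main result is the following description of the threshold.

**Theorem 8.** *For each $p>1$, we have $c_k(p)=\min\big(c_*,\ \sup\{c:\Lambda(p,c)=0\}\big)$.*

We prove it after two lemmas, and then deduce Theorem 2.

Let $X_\ell$ count the cycles of length $\ell$, with loops for $\ell=1$ and pairs of parallel edges for $\ell=2$. The usual calculation of factorial moments shows that the $X_\ell$ converge jointly to independent Poisson$(\lambda_\ell)$ variables $X_\ell^\infty$. Under $\mathbb P_\sigma$ the same calculation applies, with each mean multiplied by $\operatorname{trace}K^\ell=1+\delta_\ell$.

We use the small subgraph conditioning theorem of Janson (1995, Theorem 1) in the following form. Suppose that $L'\ge0$, that $\mathbb EL'\to1$, and that the $X_\ell$ converge to independent Poisson$(\lambda_\ell(1+\delta_\ell))$ variables under the law with density $L'/\mathbb EL'$. If
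$$\limsup\mathbb E(L')^2\le\exp\Big(\sum_\ell\lambda_\ell\delta_\ell^2\Big)<\infty,\tag{8}$$
then $L'$ converges in law to $L_\infty:=\prod_\ell(1+\delta_\ell)^{X_\ell^\infty}e^{-\lambda_\ell\delta_\ell}$. For $c<c_*$ the exponential in (8) equals $(1-c/c_*)^{-c_*}$.

For $\epsilon>0$, a set $A\subseteq[n]$ and a color $a$, define
$$S(A,a):=\{\sigma\in\Omega:|A\cap\sigma^{-1}(a)|\ge|A|/k+\epsilon n\}.$$
Let $L^*$ be the largest number of proper colorings in any one $S(A,a)$, divided by $\mathbb EZ$. The first lemma shows that extra edges amplify the contribution of these biased sets. It is an $L^p$ counterpart of a free energy argument of Coja-Oghlan, Efthymiou, Jaafari, Kang and Kapetanopoulos (2018).

**Lemma 9.** *Let $p>1$ and $\kappa=\min(p-1,1)\epsilon^4/3$. If $L^*$ is calculated at density $c<c'$, then*
$$\limsup n^{-1}\log\mathbb E(L^*)^p\le\Lambda(p,c')-(c'-c)\log(1+\kappa).$$

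*Proof.* Choose $(A,a)$ to attain the maximum after $m$ edges, and hold it fixed while further edges arrive. A new edge $(u,v)$ multiplies the normalized number of proper colorings in $S(A,a)$ by
$$w=\mu\{\sigma_u\ne\sigma_v\}/(1-1/k),$$
where $\mu$ is uniform on the surviving members of $S(A,a)$. Conditionally on the past, $\mathbb Ew=1$ and $0\le w\le3/2$.

Each member of $S(A,a)$ has at least $|A|^2/k+\epsilon^2n^2$ monochromatic ordered pairs in $A^2$. Hence $\mathbb E[1-w;\ (u,v)\in A^2]\ge\epsilon^2$, and so $\operatorname{var}w\ge\epsilon^4$. It follows that $\mathbb Ew^p\ge1+\kappa$, by Taylor's theorem if $p\le2$ and by Jensen's inequality if $p>2$. Iteration gives
$$M_n(p,c')\ge(1+\kappa)^{\lfloor c'n\rfloor-m}\,\mathbb E(L^*)^p.\qquad∎$$

**Lemma 10.** *For each $0<c<c_*$ and integer $j\ge2$ there is an $\epsilon>0$ with the following property. If $1<p<j$ and $\mathbb E(L^*)^p$ decreases exponentially in $n$, then $M_n(p',c)=O(1)$ for some $p'>p$, and (2) holds.*

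*Proof.* Put $L'=L\,1\{L^*\le L/n\}$. When $L'>0$, draw $j$ proper balanced colorings independently and uniformly, one after another. At each stage the earlier colorings partition the vertices into cells. For each cell $A$ and color $a$, the next coloring lies in $S(A,a)$ with probability at most $1/n$.

With probability $1-O(1/n)$ none of these events occurs, and then every entry of the table is at most $k^{-j}+j\epsilon$. For small $\epsilon$ such a table has $\|g\|_2\le\rho$. Thus
$$(L')^j\le(1+O(1/n))\sum_{\|g\|_2\le\rho}Y_q,$$
and Lemma 3(ii) gives $\mathbb E(L')^j=O(1)$. The same argument with two colorings gives (8).

We have $0\le L-L'\le nL^*$ and $L^*\le(3/2)^m$. Hence $\mathbb E(L-L')^{p'}\to0$ for some $p'\in(p,j)$, and $M_n(p',c)=O(1)$.

In particular $\mathbb E|L-L'|\to0$, so the cycle counts have the same limits when weighted by $L'$ as they have under $\mathbb P_\sigma$. By Janson's theorem, $L$ converges in law to $L_\infty$. Uniform integrability gives $\mathbb EL^p\to\mathbb EL_\infty^p$. The partial products of $L_\infty$ form an $L^p$-bounded martingale whose $p$th moments converge to the right-hand side of (2). ∎

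*Proof of Theorem 8 and of Theorem 2(i).* Write $X=(X_1,\dots,X_r)$. By Jensen's inequality and Fatou's lemma,
$$\liminf\mathbb EL^p\ge\liminf\sum_x\frac{\mathbb P_\sigma\{X=x\}^p}{\mathbb P\{X=x\}^{p-1}}\ge\exp\Big(\sum_{\ell\le r}\lambda_\ell\big((1+\delta_\ell)^p-1-p\delta_\ell\big)\Big).$$
At $c=c_*$ the $\ell$th term is asymptotic to $\binom p2c_*/\ell$, so the bound diverges with $r$. Thus $c_k(p)\le c_*$. Clearly $\Lambda(p,c)=0$ for $c<c_k(p)$.

Conversely, suppose that $0<c<c_*$ and that $\Lambda(p,c')=0$ for some $c'>c$. Lemmas 9 and 10, with any $j>p$, give (2) and a bounded moment of some order $p'>p$. This proves Theorem 8. The same conclusion at a slightly larger density gives the strict inequality in Theorem 2(i). ∎

*Proof of Theorem 2(ii).* Work with two-way tables, and put $c_0=c_k(2)$. Lemma 3(i) and continuity in $c$ give $f_{c_0}\le0$. For $g(a,a')=t(k1\{a=a'\}-1)$, Taylor expansion gives
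$$f_{c_*}(q)=(k-1)(k-2)t^3/6+O(t^4),$$
which is positive for small $t>0$. Hence $c_0<c_*$. Take $\rho$ from Lemma 3(ii) for some density in $(c_0,c_*)$. With $\theta=p/2<1$,
$$L^p\le\Big(\sum_{\|g\|_2\le\rho}Y_q\Big)^\theta+\sum_{\|g\|_2>\rho}Y_q^\theta.$$
For $c$ slightly above $c_0$, the first term has bounded expectation. It suffices to show that the other terms have uniformly exponentially small expectations.

Let $\mathbb P_q$ have density $Y_q/\mathbb EY_q$. Under $\mathbb P_q$ one chooses a pair of colorings with table $q$, and then independent edges that are bichromatic for both. An edge touches a given vertex in cell $y$ with probability $2r_y/n$, where
$$r_y=\frac{1-2/k+q(y)}{1-2/k+\sum_{y'}q(y')^2},\qquad\sum_yq(y)r_y=1.$$
The expected fraction of isolated vertices therefore exceeds its value under $\mathbb P$ by $\Delta_c(q)+O(1/n)$, where
$$\Delta_c(q):=\sum_yq(y)e^{-2cr_y}-e^{-2c}.$$

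A zero of $f_{c_0}$ is a maximizer. It has no vanishing entry, for otherwise mixing in a fraction $t$ of $\bar q$ would gain order $t\log(1/t)$. By strict convexity, $\Delta_{c_0}(q)>0$ at every zero other than $\bar q$. Compactness now provides an $\alpha>0$ such that, for $c_0\le c\le c_0+\alpha$ and $\|g\|_2\ge\rho$, either $f_c(q)\le-\alpha$ or $\Delta_c(q)\ge\alpha$.

In the first case $\mathbb EY_q^\theta\le(\mathbb EY_q)^\theta$ is exponentially small. In the second, let $\mathcal E$ be the event that the fraction of isolated vertices exceeds $e^{-2c}+\alpha/2$. The bounded differences inequality bounds both $\mathbb P\mathcal E$ and $\mathbb P_q\mathcal E^c$ by $e^{-\alpha'n}$, with $\alpha'>0$ independent of $q$ and $c$. By Hölder's inequality,
$$\mathbb EY_q^\theta\le(\mathbb EY_q)^\theta\big((\mathbb P\mathcal E)^{1-\theta}+(\mathbb P_q\mathcal E^c)^\theta\big).$$
Also $\mathbb EY_q\le e^{n(c-c_0)+O(\log n)}$, because $1\le\xi\le3/2$. A small enough $c-c_0>0$ completes the proof. ∎

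*Proof of Theorem 2(iii).* Let $Z_{\rm all}$ count all proper $k$-colorings, balanced or not. We use two known facts.

First, for $G(n,2c/n)$, the variable $n^{-1}\log Z_{\rm all}$ converges in probability to $\Sigma(c)$ if $c<c_{\rm cond}$. If $c>c_{\rm cond}$, it falls below $\Sigma(c)$ by a positive constant with probability tending to one (Coja-Oghlan, Krzakala, Perkins and Zdeborová 2018, Theorem 1.2 of the arXiv version). Second, $c_{\rm cond}\le c_*$ (Coja-Oghlan, Kapetanopoulos and Müller 2020; see also Li et al. 2026, Section 7).

Suppose $c<c_k(p)$. The $p$th moment of $L$ stays bounded when we use $\lfloor cn+n^{2/3}\rfloor$ edges. By Hölder's inequality, $\mathbb P\{L\ge1/2\}$ is then bounded away from zero. That graph can be coupled to contain $G(n,2c/n)$ with probability tending to one. The first fact gives $c\le c_{\rm cond}$.

Now let $0<c<c'<c_{\rm cond}$. We will show that
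$$\Lambda(p,c')=o(p-1)\qquad\text{as }p\downarrow1.\tag{9}$$
Lemmas 9 and 10, with $j=2$, then give $c\le c_k(p)$ for $p$ close to one, because the $\epsilon$ of Lemma 10 does not depend on $p$.

Work at density $c'$, and write $\Sigma=\Sigma(c')$. Let $H(\tau)$ count the monochromatic edges of a coloring $\tau$, and put
$$U=n^{-1}\log\sum_{\tau\in[k]^n}e^{-\beta H(\tau)}.$$
Changing one edge alters $U$ by at most $\beta/n$. Also $\mathbb Ee^{nU}\le k^n(1-(1-e^{-\beta})/k)^m$. Given $\alpha>0$, we can therefore fix $\beta$ so large that $\mathbb P\{U>\Sigma+\alpha\}\to0$.

We claim that $\mathbb E_\sigma U\le\Sigma+3\alpha$ for large $n$. Suppose this fails along a subsequence. If $\tau$ differs from a balanced $\sigma$ at no more than $\zeta n$ vertices, the laws of one edge under $\mathbb P_\tau$ and $\mathbb P_\sigma$ are within $O(\zeta)$ in total variation. For small $\zeta$ we get $\mathbb E_\tau U>\Sigma+2\alpha$. By bounded differences, $\mathbb P_\tau\{U\le\Sigma+\alpha\}$ is then exponentially small.

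The remaining $\tau$ form an exponentially small fraction of $[k]^n$, and every $\tau$ is proper with probability at most $(1-1/k)^m$. Hence $\mathbb E[Z_{\rm all};U\le\Sigma+\alpha]\le e^{n(\Sigma-2\alpha_1)}$ for some $\alpha_1>0$. Along the subsequence, $Z_{\rm all}\le e^{n(\Sigma-\alpha_1)}$ with probability tending to one.

However, for $c'<c''<c_{\rm cond}$, there is a coupling under which, with probability $e^{-c'}-o(1)$, our graph has no loops and all its edges belong to $G(n,2c''/n)$. For $c''$ close to $c'$ this contradicts the first fact. The claim follows.

Since $Z\le e^{nU}$, bounded differences now give $\mathbb P_\sigma\{L>e^{5\alpha n}\}\le e^{-\alpha_2n}$ for some $\alpha_2>0$. By (3),
$$M_n(p,c')\le e^{5\alpha(p-1)n}+e^{-\alpha_2n}(3/2)^{(p-1)m}.$$
Thus $\Lambda(p,c')\le5\alpha(p-1)$ for $p$ close to one, which proves (9). ∎

*Proof of Theorem 2(iv).* By monotonicity it suffices to treat integers $p=j$. Put $T=(1-1/k)^{-j/2}$. For $q\in\mathcal Q_j$, let $g_1=g1\{g\le T\}$, $g_2=g-g_1$ and $x=TD(q)/h(T)$. The two properties of $h$ give
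$$\|g_1\|_2^2/T+\|g_2\|_1\le x.$$
The Markov operator $K^{\otimes j}$ has density at most $T^2$ with respect to $\bar q$. Hence
$$\xi(q)\le1+\|g_1\|_2^2+2T\|g_2\|_1+T^2\|g_2\|_1^2\le(1+Tx)^2.$$
Thus $f_c\le0$ when $c\le h(T)/(2T^2)$. This bound is less than $c_*$ and has order $j/T$. Lemma 3(i) and Theorem 8 give the lower estimate.

For the upper estimate take $q=(1-1/T)\bar q+q_0/T$, with $q_0$ uniform on the constant sequences. Then $\xi(q)=2-1/k-T^{-2}\ge3/2$ for large $j$, and $D(q)\le(j\log k)/T$ by convexity. Hence $c_k(j)\le j\log k/(T\log\frac32)$. ∎

## 5. Proof of Lemma 6

Replace the $m$ edges under $\mathbb P_\sigma$ by a Poisson$(c'n)$ number of edges, with $c'=c+\sqrt k$ for part (i) and $c'=c$ for part (ii). In this section $\mathbb P$ and $\mathbb E$ refer to that model. The unordered bichromatic pairs carry independent Poisson$(\lambda/N)$ numbers of edges, where
$$\lambda=2c'/(k-1)=2\log k+o(1).$$
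For a set $Q$ of moves, $T$ denotes the set of vertices that occur in $Q$.

*Part (i).* Put $\phi=2^{p-1}$ and $b=\lfloor\phi N/k^2\rfloor$. Consider the sets $Q$ of moves at distinct vertices that contain exactly $b$ moves from $V_a$ to color $a'$, for each ordered pair $a\ne a'$. They have size $|Q|=k(k-1)b=(\phi+o(1))N$, and their number is at least
$$\big((N-kb)^b/b!\big)^{k(k-1)}=\exp\big(|Q|(\log(ek^2/\phi)+o(1))\big).$$

Let $\mathcal A_Q$ be the event that all moves in $Q$ are free and no edge joins two vertices that $Q$ moves to the same color. It forbids at most $|Q|(N+kb)$ pairs, so
$$\mathbb P\mathcal A_Q\ge\exp\big(-|Q|(2\log k+o(1))\big).$$
On $\mathcal A_Q$, performing any subset of $Q$ gives a proper coloring. It is balanced if we perform $\lfloor b/2\rfloor$ moves for each ordered pair of colors. Thus
$$Z\ge Z_0:=\binom b{\lfloor b/2\rfloor}^{k(k-1)}=2^{(\phi+o(1))N}.$$

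For a move $(v,a)\notin Q$, the event $\mathcal A_Q$ forbids none of the pairs joining $v$ to $V_a\setminus T$. Given $\mathcal A_Q$, that move is therefore free with probability at most $e^{-\lambda(1-\phi/k)}=(1+o(1))k^{-2}$. There are fewer than $k^2N$ moves, and failure to be free is an increasing event. By Harris's inequality, the conditional probability that $Q$ is exactly the set of free moves is at least $e^{-(1+o(1))N}$.

These last events are disjoint for different $Q$. Summation gives
$$\mathbb P\{Z\ge Z_0\}\ge\exp\big((\phi-\phi\log\phi-1+o(1))N\big).$$
The graph has fewer than $m$ edges with probability at most $\exp(-Nk^2/(2c'))$, which is negligible in comparison. As extra edges can only decrease $Z$, the same lower bound holds under $\mathbb P_\sigma$. Multiplication by $Z_0^{p-1}=e^{(\phi\log\phi+o(1))N}$ proves (i).

*Part (ii).* We first show that, for fixed $z>0$,
$$\mathbb E(1+z)^F\le e^{(z+o(1))N}.\tag{10}$$
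The variable $F$ is a sum of $\binom k2$ independent copies of $I$, the number of isolated vertices in the bipartite graph between $V_1$ and $V_2$. Expansion over sets of isolated vertices gives
$$\mathbb E(1+z)^I=\sum_{A\subseteq V_1,\,A'\subseteq V_2}z^{|A|+|A'|}e^{-\lambda(|A|+|A'|-|A||A'|/N)}.$$
The terms with $|A|+|A'|=wN$ contribute at most
$$\exp\big(N\,[\,w\log(2eze^{-\lambda}/w)+\lambda w^2/4\,]\big).$$
Lemma 5, with $x=2ze^{-\lambda}$, $B=1/3$ and $w_0=2$, bounds the bracket by $(2z+o(1))k^{-2}$. This proves (10).

Next fix an integer $r>p-1$, choose $\eta<1/(3r^24^r)$, and write $C=C_\eta(\sigma)$. We show that
$$\mathbb E(C2^{-F})^r\le e^{(1+o(1))N}.\tag{11}$$
The point is that the leading constant in the exponent does not grow with $r$.

Expand $C^r$ as a sum over balanced colorings $\tau^1,\dots,\tau^r$, each agreeing with $\sigma$ on at least $(1-\eta)N$ vertices of every class. Let $Q$ be the set of moves $(v,\tau^i_v)$ with $\tau_v^i\ne\sigma_v$. Each $Q$ arises from at most $2^{r|Q|}$ tuples. Let $w_aN$ be the number of its moves into color $a$. Each $\tau^i$ moves as many vertices out of a class as into it, so
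$$w_a\le r\eta\qquad\text{and}\qquad|T\cap V_a|\le rw_aN.$$

If all the $\tau^i$ are proper, then no edge joins $v$ to $V_a\setminus T$ for any $(v,a)\in Q$. Call this event $\mathcal B_Q$. Different moves forbid disjoint sets of pairs, so
$$\mathbb P\mathcal B_Q\le\exp\Big(-\lambda N\sum_aw_a(1-rw_a)\Big).$$

Let $X$ count the edges that join $v$ to $V_a\cap T$ for some $(v,a)\in Q$. It is a Poisson variable, independent of $\mathcal B_Q$, with mean at most $r\lambda N\sum_aw_a^2$. An edge prevents at most two moves from being free, so $F\ge|Q|-2X$ on $\mathcal B_Q$. The contribution of $Q$ to the left-hand side of (11) is therefore at most
$$\mathbb P\mathcal B_Q\cdot\mathbb E4^{rX}\le\exp\Big(N\sum_a(-\lambda w_a+r4^r\lambda w_a^2)\Big).$$

At most $\prod_a(ek/w_a)^{w_aN}$ sets $Q$ have given values $w_1,\dots,w_k$, and there are polynomially many choices of those values. Apply Lemma 5 to each color, with $x=ke^{-\lambda}$, $B=3r4^r$ and $w_0=r\eta$. Each color contributes at most $(1+o(1))N/k$ to the exponent, which proves (11).

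With $s=p-1$, Hölder's inequality gives
$$\mathbb EC^s\le\big(\mathbb E(C2^{-F})^r\big)^{s/r}\big(\mathbb E2^{srF/(r-s)}\big)^{1-s/r}\le\exp\Big(\big(s/r+2^{sr/(r-s)}-1+o(1)\big)N\Big).$$
Choose $r$ so large that the constant in the exponent is at most $2^s-1+\epsilon$. Conditioning on exactly $m$ edges costs only a factor $O(\sqrt n)$. ∎

## 6. Proof of Lemma 7

Like Achlioptas and Naor and HPT, we compare $\log\xi$ with $D$ one row at a time. The classification by the number of nearly frozen rows comes from the two-way analysis of Coja-Oghlan and Vilenchik (2013). The new step is to add the $j$ coordinates successively, using the mixture structure to control each addition.

We may assume that $\eta\le2^{-j-1}$ and $\eta<1/(3j^2)$. Asymptotic notation refers to $k\to\infty$, uniformly in $\pi$ and $c$, with constants depending on $j$ and $\eta$.

Let $(y_1,\dots,y_j)$ have law $q=q^j_\pi$. The matrix $R_{il}=k\int x_ix_l\,\pi(dx)$ is symmetric, doubly stochastic and positive semidefinite. Call row $i$ *frozen* if $u_i:=1-R_{ii}\le\eta$. Let $\mathcal F$ be the set of frozen rows, and put $s=|\mathcal F|$ and $t=k-s$. We must show that $f_c(q)\le0$ when $t\ge1$.

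For $1\le a<j$, let $\nu^a$ be the law of $(y_1,\dots,y_a)$, and let $\nu^a_i$ be its conditional law given $y_{a+1}=i$. Every one-dimensional marginal of $\nu^a_i$ is the $i$th row of $R$. With $D_{ia}:=D(\nu_i^a\,\|\,\nu^a)$, the chain rule gives
$$kD(q)=\sum_{i,a}D_{ia}.$$
For signed measures on $[k]^a$, define the bilinear form
$$W(\mu,\mu')=\sum_{y,y'}\mu(y)\mu'(y')\,1\{y,y'\text{ agree in some coordinate}\}.$$
Put $W_{ia}=W(\nu^a_i,\nu^a_i)$ and $\widetilde W_{ia}=W(\nu_i^a-\nu^a,\nu_i^a-\nu^a)$. Because $\nu^a$ has uniform marginals, $|W_{ia}-\widetilde W_{ia}|\le2j/k$.

**Two bounds for $\xi$.** Let $z_a=\iint(1-x\cdot x')^a\,\pi(dx)\pi(dx')$ be the probability that two independent draws from $q$ differ in each of the first $a$ coordinates. Then $z_1=1-1/k$, $z_a\ge z_1^a$ and $\xi(q)=z_j/z_1^j$. Conditioning on coordinate $a+1$ gives
$$z_{a+1}=z_a-k^{-2}\sum_i(1-W_{ia})=z_1z_a+k^{-2}\sum_i\widetilde W_{ia}.\tag{12}$$
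The assumption $\Sigma(c)\ge0$ implies $c\le k\log k$. Writing $\xi(q)=\prod_az_{a+1}/(z_1z_a)$, we get
$$kc\log\xi(q)\le(1+O(1/k))\log k\sum_{i,a}\widetilde W_{ia}^+.\tag{13}$$

For the second bound, put $\beta=-c\log z_1$. It is at most $\log k$ and at most $c/(k-1)$. The first equality in (12) gives
$$c\log\xi(q)=(j-1)\beta+c\log\frac{z_j}{z_1}\le(j-1)\beta-\frac{c}{k(k-1)}\sum_{i,a}(1-W_{ia})\le\frac\beta k\sum_{i,a}W_{ia}.$$
Hence
$$kc\log\xi(q)\le\log k\sum_{i,a}W_{ia}.\tag{14}$$

**Rows that are not frozen.** We show that there is a constant $\kappa\in(0,1/2)$ for which, when $k$ is large,
$$\widetilde W_{ia}^+\log k\le(1-2\kappa)D_{ia}\qquad\text{for all }i\notin\mathcal F\text{ and all }a.\tag{15}$$

Suppose first that $\max_lR_{il}\le\eta$. For a nonempty set of coordinates, let $\mu$ and $\mu'$ be the corresponding marginals of $\nu_i^a$ and $\nu^a$. Their atoms are at most $\eta$ and $1/k$ respectively. By Taylor's formula,
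$$D_{ia}\ge D(\mu\|\mu')\ge\sum_y(\mu(y)-\mu'(y))^2\int_0^1\frac{(1-\tau)\,d\tau}{1/k+\tau\eta}.$$
The integral is $(1+o(1))\eta^{-1}\log k$. By inclusion and exclusion, $\widetilde W_{ia}$ is a signed sum of fewer than $2^{j-1}$ such sums of squares. Thus $\widetilde W_{ia}^+\log k\le(\frac14+o(1))D_{ia}$.

Suppose next that $\max_lR_{il}>\eta$. For $l\ne i$, positive semidefiniteness gives $2R_{il}\le R_{ii}+R_{ll}\le2(1-R_{il})$, so $R_{il}\le1/2$. As the row is not frozen, all its entries are at most $1-\eta$. The law $\nu_i^a$ is the mixture of $x^{\otimes a}$ under the probability measure $kx_i\,\pi(dx)$. Jensen's inequality therefore gives
$$1-W_{ia}\ge\Big(1-\sum_lR_{il}^2\Big)^a\ge\eta^j.$$

Call a color $l$ *popular* if $R_{il}\ge1/\log k$. There are at most $\log k$ popular colors. Let $A\subseteq[k]^a$ consist of the sequences that contain one, and put $\theta=\nu_i^a(A)$. For large $k$ we have $\theta\ge\eta$. Since $\nu^a(A)\le j(\log k)/k$,
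$$D_{ia}\ge\theta\log\frac{k}{j\log k}-\log2=(\theta-o(1))\log k.$$
Two sequences that agree in some coordinate either both lie in $A$ or agree on an unpopular color. Hence $W_{ia}\le\theta^2+j/\log k$. The geometric mean of our two bounds gives $W_{ia}\le\theta\sqrt{1-\eta^j}+o(1)$. This completes the proof of (15).

**Frozen rows.** For $i\in\mathcal F$ put $v_i=\sum_{l\notin\mathcal F}R_{il}\le u_i$. We show that
$$\sum_a(W_{ia}\log k-D_{ia})\le O(1/k)-u_i-v_i\log(k/t).\tag{16}$$

Write $u=u_i$. Let $w_a$ be the $\nu^a_i$-probability that no coordinate equals $i$, so that $w_a\le w_1=u$. The constant sequence $(i,\dots,i)$ has $\nu_i^a$-probability at least $1-ju$. Therefore
$$1-W_{ia}\ge2w_a(1-ju).$$
Under $\nu^a$, some coordinate equals $i$ with probability at most
$$\mathbb P\{y_1=i\}+(a-1)\,\mathbb P\{y_2=i,\ y_1\ne i\}\le(1+ju)/k.$$
The binary entropy of $w$ is at most $w\log(e/w)$. Comparing the two laws on this event, we get
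$$D_{ia}\ge(1-w_a)\log k-ju-w_a\log(e/w_a).$$
For $a=1$ we may add $v_i\log(k/t)$ to this lower bound, because the entropy of the $i$th row is at most
$$u\log(e/u)+u\log2+(u-v_i)\log k+v_i\log t.$$

Combining these inequalities gives
$$W_{ia}\log k-D_{ia}\le w_a\log\frac e{kw_a}+2ju^2\log k+ju-1\{a=1\}\,v_i\log\frac kt.$$
For $a\ge2$, bound the first term on the right by $1/k$. The sum over $a$ is then at most
$$\frac jk+\Big[u\log\frac{e^{j^2+2}}{ku}+2j^2u^2\log k\Big]-u-v_i\log\frac kt.$$
Lemma 5, with $x=e^{j^2+1}/k$, $B=3j^2$ and $w_0=\eta$, bounds the bracket by $O(1/k)$. This proves (16).

**Adding the rows.** For $l\notin\mathcal F$ write $r_l=\sum_{i\in\mathcal F}R_{li}$, and put
$$\Delta=\sum_{l\notin\mathcal F}D_{l1},\qquad V=\sum_{l\notin\mathcal F}r_l=\sum_{i\in\mathcal F}v_i\le\sum_{i\in\mathcal F}u_i.$$
The two expressions for $V$ agree because $R$ is symmetric. We bound $\Delta$ by the variational inequality
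$$D_{l1}\ge\sum_iR_{li}\phi_i-\log\Big(k^{-1}\sum_ie^{\phi_i}\Big)\qquad\text{for all }\phi\in\mathbb R^k.$$

Suppose $s\le k/2$. The choice $\phi=-1_{\mathcal F}$ gives $D_{l1}\ge s/(2k)-r_l$, and so $\Delta+V\ge s/4$. By (13), (15) and (16),
$$kf_c(q)\le O\Big(\frac{s\log k}k\Big)-V-\kappa\Delta\le s\Big(O\Big(\frac{\log k}k\Big)-\frac\kappa4\Big)\le0.$$

Finally suppose $k/2<s<k$. The choice $\phi=\log(k/t)\,1_{\mathcal F^c}$ gives $D_{l1}\ge(1-r_l)\log(k/t)-\log(1+s/k)$. Hence
$$\Delta+V\log(k/t)\ge G:=-t\log(1-s^2/k^2).$$
By (14), (15) and (16),
$$kf_c(q)\le O(1)+O\Big(\frac{t\log k}k\Big)-\kappa G.$$
Now $G\ge t\log(4/3)$, which dominates the second error term. Also $G\ge t\log(k/(2t))$. These two bounds together show that $G\to\infty$ uniformly over $1\le t<k/2$. Thus $f_c(q)<0$ for all large $k$. ∎

## References

Achlioptas, D. and A. Naor (2005). The two possible values of the chromatic number of a random graph. *Annals of Mathematics* 162.

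Bapst, V., A. Coja-Oghlan, S. Hetterich, F. Raßmann and D. Vilenchik (2016). The condensation phase transition in random graph coloring. *Communications in Mathematical Physics* 341.

Coja-Oghlan, A., C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos (2018). Charting the replica symmetric phase. *Communications in Mathematical Physics* 359.

Coja-Oghlan, A., T. Kapetanopoulos and N. Müller (2020). The replica symmetric phase of random constraint satisfaction problems. *Combinatorics, Probability and Computing* 29.

Coja-Oghlan, A., F. Krzakala, W. Perkins and L. Zdeborová (2018). Information-theoretic thresholds from the cavity method. *Advances in Mathematics* 333. arXiv:1611.00814.

Coja-Oghlan, A. and D. Vilenchik (2013). Chasing the $k$-colorability threshold. *Proceedings of FOCS*. arXiv:1304.1063.

Haberman, S. J. (1974). *The Analysis of Frequency Data*. University of Chicago Press.

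Hartigan, J., D. Pollard and S. Tatikonda (2011). Conditioned Poisson distributions and the concentration of chromatic numbers. arXiv:1107.3818.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing* 4.

Li, Z., S. Shao, K. Shi and K. Yang (2026). Zero-freeness and approximate counting for Potts antiferromagnets on sparse Erdős–Rényi random graphs under condensation. arXiv:2612.39532.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*.

Raßmann, F. (2019). On the number of solutions in random graph $k$-colouring. *Combinatorics, Probability and Computing* 28.

Rivoire, O. (2005). The cavity method for large deviations. *Journal of Statistical Mechanics*, P07004.

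Zdeborová, L. and F. Krzakala (2007). Phase transitions in the coloring of random graphs. *Physical Review E* 76. arXiv:0704.1269.
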